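# The Minimum Mean Factor Distance Identifies Almost Every Graph under the Generalized Riemann Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance between graphs should vanish only on isomorphic graphs, but fast distances usually give up this property. The minimum mean factor distance (MMFD) of Fan (2025) appears to be an extreme case, since it represents each graph by one real number. We show that, in exact arithmetic and under the generalized Riemann hypothesis (GRH), this number almost always determines the graph. Precisely, for almost every simple graph $G$ on $n$ nodes, every simple graph on at most $n$ nodes at MMFD zero from $G$ is isomorphic to $G$. The same holds for low-rank MMFD of every rank, including rank one, and for the Gaussian minimum factor distance. GRH is used only to show that the characteristic polynomial usually has an alternating or symmetric Galois group. The main step is a rigidity theorem that does not need GRH: outside a vanishing fraction of all graphs, if $G$ has such a Galois group, then the number field generated by one eigenvalue determines the spectrum among $n$-node graphs. The proofs use Xiang's recent theorem that almost all graphs are determined by their generalized spectrum.

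## 1. Introduction

Searching, classifying and clustering graphs all begin with a measure of dissimilarity. The first question about such a measure is which graphs it can tell apart. The graph edit distance separates all non-isomorphic graphs but is NP-hard to compute (Zeng et al., 2009). Tractable measures typically fail on some pairs, and the appropriate guarantee for them is that almost every graph is separated from all of its competitors. Babai et al. (1980) proved this for a simple degree-based procedure. Their result underlies the expressive power of Weisfeiler–Lehman kernels (Shervashidze et al., 2011).

For spectral measures, such guarantees have been much harder to obtain. Van Dam & Haemers (2003) suggested that almost all graphs are determined by their spectrum, and Koval & Kwan (2023) constructed exponentially many that are. Wang & Xu (2006) developed an arithmetic approach to the *generalized spectrum*, which consists of the spectra of a graph and of its complement. In a recent preprint, Xiang (2026) proved that these $2n$ numbers determine almost every graph.

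Fan (2025) proposed a far more compressed spectral measure. The self-looped adjacency matrix is made positive semi-definite and then factorized, and the factors of two graphs are compared after an orthogonal alignment. Comparing their means gives MMFD. Comparing their distributions gives the minimum factor distance (MFD). Fan proved that both are pseudo-metrics, noted that MMFD can vanish on different graphs, and left open whether MFD can. MMFD has the closed form $|g(G)-g(H)|$ for a scalar $g$, so one might expect it to forget nearly everything about a graph.

In this work, we show that under GRH it typically forgets nothing. An artificial number identifying a graph is easy to construct by encoding a canonical labeling. The difficulty is that $g$ is prescribed. It adds up products of eigenvalues and eigenvector weights, and nothing in its definition separates the two factors. We separate them by number theory. Our contributions are as follows.

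- Under GRH, we prove that MMFD of any rank separates almost every graph from all other graphs with no more nodes. It is then a metric on a class that contains almost all graphs.
- Without GRH, we prove the same conclusion for graphs with an alternating or symmetric Galois group, apart from a vanishing fraction of all graphs.
- For the same graphs, we determine all small algebraic integers in the field generated by an eigenvalue. It follows that this field determines the spectrum.

Table 1 compares the result with earlier guarantees.

| Invariant | Data per graph | Identifies almost every graph |
|---|---|---|
| Canonical labeling (Babai et al., 1980) | $n\times n$ matrix | yes |
| Walk matrix (Liu & Siemons, 2019) | $n\times n$ matrix | yes |
| Generalized spectrum (Xiang, 2026) | $2n$ real numbers | yes |
| MMFD of any rank (this work) | one real number | yes, under GRH |

Table 1: Identification among graphs on $n$ nodes, with exact values.

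## 2. Methodology

### 2.1. Motivation

All graphs are simple, undirected and unweighted. A property holds for *almost every graph* if its probability tends to one for a uniformly random graph on $n$ labeled nodes. GRH means the Riemann hypothesis for all Dedekind zeta functions.

Let $G$ have adjacency matrix $\mathbf A$ and characteristic polynomial $\chi_G$. Let $\Lambda_G$ be the set of its distinct eigenvalues, and let $\mathbf\Pi_\mu$ be the orthogonal projection onto the eigenspace of $\mu$. For a rank $d\in\{1,2,\dots,\infty\}$, define
$$\sigma_G(\mu)=\begin{cases}\operatorname{sgn}(\mu+1)&\text{if }|\mu+1|\text{ is at least the }\min(d,n)\text{-th largest singular value of }\mathbf A+\mathbf I,\\0&\text{otherwise.}\end{cases}$$
The rank-$d$ positive semi-definite proxy of Fan (2025) is $\sum_\mu\sigma_G(\mu)(\mu+1)\mathbf\Pi_\mu$. We take the truncation to be exact and keep tied singular values together.

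**Definition 2.1** (MMFD; Fan, 2025). Put
$$w_G(\mu)=\mathbf 1^\top\mathbf\Pi_\mu\mathbf 1,\qquad \theta_G(\mu)=(\mu+1)\,w_G(\mu),\qquad s_d(G)=\sum_{\mu\in\Lambda_G}\sigma_G(\mu)\theta_G(\mu).\tag{1}$$
With $g_d(G)=\sqrt{s_d(G)}/n$, define $\mathrm{MMFD}_d(G,H)=|g_d(G)-g_d(H)|$.

The case $d=\infty$ is the original MMFD, and finite $d$ gives its low-rank version. To define $\mathrm{MFD}_d$, write each proxy as $\mathbf\Phi^\top\mathbf\Phi$ and pad the factors with zero rows to a common dimension. Then minimize, over orthogonal $\mathbf R$, the Gaussian-kernel maximum mean discrepancy between the columns of $\mathbf\Phi_G$ and those of $\mathbf R\mathbf\Phi_H$.

By the matrix determinant lemma, the complement of $G$ has characteristic polynomial
$$\det\big((x+1)\mathbf I+\mathbf A\big)\Big(1-\sum_\mu\frac{w_G(\mu)}{x+1+\mu}\Big).\tag{2}$$
Hence $\chi_G$ and $w_G$ determine the generalized spectrum. Our task is to recover both from the single sum (1).

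### 2.2. Identification by MMFD

The number $s_d(G)$ is algebraic, so it determines its Galois conjugates. These are most informative when the Galois group is large.

**Definition 2.2.** A graph on $n$ nodes is *Galois-generic* if $\chi_G$ has $n$ distinct roots and its Galois group over $\mathbb Q$ contains the alternating group on them.

**Theorem 2.3** (Identification). *The following holds for almost every graph $G$ on $n$ nodes. If $G$ is Galois-generic, then for every rank $d$ and every graph $H$ on at most $n$ nodes,*
$$\mathrm{MMFD}_d(G,H)=0\iff H\cong G.$$

The graph $H$ is arbitrary and may depend on $G$. The theorem does not use GRH, but it does not say that Galois-generic graphs are common. That is expected to be true (Liu & Siemons, 2019), and we verify it conditionally.

**Theorem 2.4.** *Under GRH, almost every graph is Galois-generic.*

The proof follows the method of Breuillard & Varjú (2019). Eberhard (2022) applied that method to matrices with independent entries, and Ferber et al. (2023) used it to prove irreducibility for symmetric sign matrices. Combining the two theorems gives our main conclusion.

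**Corollary 2.5** (Metric). *Assume GRH. There is a class $\mathcal G$ containing almost every graph with the following property. If $G\in\mathcal G$, $H$ has no more nodes than $G$, and $\mathrm{MMFD}_d(G,H)=0$ or $\mathrm{MFD}_d(G,H)=0$ for some $d$, then $H\cong G$. In particular, each $\mathrm{MMFD}_d$ is a metric on the isomorphism classes in $\mathcal G$, across all numbers of nodes.*

### 2.3. Rigidity of the Eigenvalue Field

For a Galois-generic graph, the conjugates of $s_d(G)$ reveal the field $K=\mathbb Q(\mu)$ generated by an eigenvalue. They do not directly reveal which element of $K$ is the eigenvalue. The next theorem shows that there is only one candidate. We write $\mathcal O_K$ for the ring of integers and $\operatorname{Tr}$ for the trace to $\mathbb Q$.

**Theorem 2.6** (Rigidity). *The following holds for almost every graph $G$ on $n$ nodes. If $G$ is Galois-generic, $\mu\in\Lambda_G$ and $K=\mathbb Q(\mu)$, then:*

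*(a) every $\nu\in\mathcal O_K$ with $\operatorname{Tr}\nu^2\le n^2$ belongs to $\mathbb Z+\mathbb Z\mu$;*

*(b) every graph on at most $n$ nodes with an irrational eigenvalue in $K$ has characteristic polynomial $\chi_G$.*

This is the main new ingredient. Its proof considers a polynomial relation $P(\mu,\nu)=0$ of least degree.

- If the degree is large, $\chi_G$ has a short description, which is unlikely for a random graph.
- If the degree is small and $P$ is nonlinear in $\nu$, the roots of $\chi_G$ modulo many primes avoid a large set, which is also unlikely.
- Otherwise $\nu$ is a rational function of $\mu$ of small degree. Integrality and size then force that function to be linear.

### 2.4. Eigenvalues Modulo Primes

Several steps rely on one estimate. Regard $\mathbb Z^n$ as a $\mathbb Z[x]$-module on which $x$ acts by $\mathbf A$. For a finite $\mathbb Z[x]$-module $V$, let $\operatorname{Sur}(V)$ be the number of surjective module maps $\mathbb Z^n\to V$. Let $N(V)$ be the number of bi-additive maps $Z:V\times V\to\mathbb R/\mathbb Z$ such that
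$$Z(u,v)=-Z(v,u)\quad\text{and}\quad Z(v,xv)=0\qquad\text{for all }u,v\in V.\tag{3}$$

**Theorem 2.7.** *There is an absolute constant $c>0$ such that, for a uniformly random graph and uniformly over $|V|\le\exp((\log n)^{50})$,*
$$\mathbb E\operatorname{Sur}(V)=N(V)+O(e^{-cn}).$$

Counting surjections is the method of Wood (2017). Quantitative versions appear in Nguyen & Wood (2022), and $\mathbb Z[x]$-modules appear in Van Werde (2025). We give a short proof of the form needed here, using level sets in the manner of Halász (1977).

### 2.5. Precision

The results above concern exact values. At rank one, polynomially many digits are enough.

**Proposition 2.8.** *There is an absolute constant $C$ such that, for all graphs $G,H$ on at most $n\ge2$ nodes, $\mathrm{MMFD}_1(G,H)$ is either zero or at least $\exp(-Cn^3\log n)$.*

## 3. Examples

Three examples show that the restrictions in our results are needed.

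**Exceptional graphs.** Every $k$-regular graph on $n$ nodes has $s_d=n(k+1)$. Hence MMFD vanishes between a six-cycle and two disjoint triangles.

**Larger competitors.** Replace each node by a clique of size $k$ and each edge by a complete bipartite graph. This replaces $\mathbf A+\mathbf I$ by its tensor product with the $k\times k$ all-ones matrix, and leaves $g_d$ unchanged. Some bound on the size of $H$ is therefore necessary.

**Rounding.** We always have $0\le g_d\le1$, and there are at least $2^{\binom n2}/n!$ isomorphism classes. Identifying almost every graph thus requires at least $\binom n2-O(n\log n)$ binary digits. MMFD at fixed precision cannot do so.

## 4. Conclusion

Under GRH, the one-dimensional embedding behind MMFD is a complete invariant for almost every graph, even at rank one. The reason is arithmetic. The embedded value determines the eigenvalue field, the field determines the spectrum, and the value then determines the eigenvector weights.

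One limitation is that we do not prove Theorem 2.4 unconditionally. Any such proof would remove GRH from Corollary 2.5 with no other change. A second limitation is that our results concern identification and give no robustness to noise.

## A. Notation and Quoted Results

Throughout, $n$ is large, $L=\log n$ and $D=\lceil L^3\rceil$. The height of an integer polynomial is the largest absolute value of a coefficient. We use the following results.

**(Q1)** (Xiang, 2026) For almost every graph $G$, every graph with the same generalized spectrum is isomorphic to $G$.

**(Q2)** (Erdős et al., 2012) Let $\mathbf W$ be symmetric, with independent uniform signs on and above the diagonal. With probability $1-o(1)$, the empirical distribution function of the eigenvalues of $\mathbf W/\sqrt n$ is uniformly within $n^{-1/2}$ of that of the semicircle law.

**(Q3)** (Ruppert, 1986) An absolutely irreducible $P\in\mathbb Z[x,y]$ of degree $r$ and height $h$ remains absolutely irreducible modulo every prime $p>(r^3h)^{r^2-1}$.

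**(Q4)** (Weil's bound; Cafure & Matera, 2006) An absolutely irreducible affine curve of degree $r$ over $\mathbb F_q$, with $q>4r^2$, has $q+O(r^2\sqrt q+r^5)$ rational points. The implied constant is absolute.

**(Q5)** (Lagarias & Odlyzko, 1977) Under GRH, a number field $F$ of discriminant $\Delta_F$ has
$$\operatorname{Li}(T)+O\big(\sqrt T\,(\log|\Delta_F|+[F:\mathbb Q]\log T)\big)$$
prime ideals of norm at most $T$. The implied constant is absolute.

**(Q6)** A 6-transitive finite permutation group contains the alternating group; this uses the classification of finite simple groups (Cameron, 1981). We also use the classical fact that, for $n\ge7$, every subgroup of index $n$ in $A_n$ or $S_n$ is a point stabilizer.

## B. Proof for Theorems

### B.1. Proof for Theorem 2.7

*Proof.* We may assume $|V|\ge2$. Write $\mathrm e(t)=e^{2\pi it}$, $\widehat V=\operatorname{Hom}(V,\mathbb R/\mathbb Z)$ and $\mathcal E=V\times\widehat V$. The pairing
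$$B\big((v,w),(v',w')\big)=w(v')+w'(v)$$
on $\mathcal E$ is symmetric and nondegenerate.

Surjections correspond to vectors $v\in V^n$ whose entries generate $V$ as a group and which satisfy $\mathbf Av=xv$. Writing $u_i=(v_i,w_i)$, Fourier inversion gives
$$\mathbb P(\mathbf Av=xv)=|V|^{-n}\sum_{w\in\widehat V^n}\mathrm e\Big(-\sum_iw_i(xv_i)\Big)\prod_{i<j}\frac{1+\mathrm e(B(u_i,u_j))}2.\tag{4}$$
Call $u\in\mathcal E^n$ *isotropic* if $B(u_i,u_j)=0$ for all $i,j$, including $i=j$.

**Isotropic terms.** Suppose that $v$ generates $V$ and $u$ is isotropic. If $\sum c_iv_i=0$ with $c_i\in\mathbb Z$, then $\sum c_iw_i$ vanishes on every $v_j$, and so is zero. Hence $w_i=Z(v_i,\cdot)$ for a unique bi-additive $Z$, which is skew. Conversely, every skew $Z$ gives an isotropic $u$.

There are at most $|V|^{\log_2|V|}=e^{o(n)}$ choices of $Z$. The proportion of non-generating $v$ is at most $|V|2^{-n}$, because their entries lie in the kernel of a nonzero character. Summed over generating $v$, the isotropic terms of (4) therefore give
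$$\sum_{Z\text{ skew}}\gamma_Z^{\,n}+O(e^{-cn}),\qquad\gamma_Z=\frac1{|V|}\sum_{v\in V}\mathrm e(-Q(v)),\qquad Q(v)=Z(v,xv).$$
Expanding the square shows that $|\gamma_Z|^2$ is at most the proportion of $h\in V$ for which $Q(v+h)-Q(v)-Q(h)$ vanishes identically in $v$. These $h$ form a subgroup. Thus either $|\gamma_Z|^2\le1/2$ or $Q$ is additive. In the latter case $\gamma_Z=0$ unless $Q=0$. The isotropic contribution is $N(V)+O(e^{-cn})$.

**Remaining terms.** It suffices to prove
$$\sum_{u\text{ not isotropic}}\omega(u)\le e^{o(n)}(0.91|V|)^n,\qquad\omega(u)=\prod_{i<j}|\cos\pi B(u_i,u_j)|.\tag{5}$$
Let $\psi(t)=\sin^2\pi t$. Then $|\cos\pi t|\le e^{-\psi(t)/2}$ and $\psi(s+t)\le2\psi(s)+2\psi(t)$. The vectors with $\sum_{i<j}\psi(B(u_i,u_j))\ge n^{3/2}$ contribute at most $|\mathcal E|^ne^{-n^{3/2}/2}<1$.

Fix any other non-isotropic $u$. Put $\varepsilon=n^{-1/4}$ and $F(z)=\frac1n\sum_j\psi(B(z,u_j))$. Since $\sum_iF(u_i)\le3\sqrt n$, we have $F(u_i)\le\varepsilon$ for all but $3n^{3/4}$ indices.

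By Hoeffding's inequality and a union bound over $\mathcal E$, there is a list of $\lceil n^{3/4}\rceil$ of the $u_j$ whose corresponding average $\widetilde F$ satisfies $|\widetilde F-F|\le\varepsilon$ everywhere. The following sets depend only on the elements of this list:
$$C_1=\{\widetilde F\le2\varepsilon\},\qquad C_2=C_1+C_1,\qquad C_3=\Big\{y:\frac1{|C_2|}\sum_{z\in C_2}\psi(B(z,y))\le\frac1{20}\Big\},\qquad C=C_1\cap C_3.$$
The set $C_1$ is symmetric and contains $0$, and $F\le12\varepsilon$ on $C_2$. By Markov's inequality, at most $240n^{3/4}$ of the $u_j$ lie outside $C_3$. So $I=\{i:u_i\notin C\}$ has at most $243n^{3/4}$ elements.

For $y\in C_3$, the average of $\mathrm e(B(z,y))$ over $z\in C_2$ is at least $0.9$. Parseval's identity gives $|C_2||C_3|\le|V|^2/0.81$. If $|C_2|\ge\frac32|C_1|$, it follows that
$$|C|\le\sqrt{|C_1||C_3|}\le0.91|V|.$$

Suppose instead that $|C_2|<\frac32|C_1|$. Then $C_2$ is a subgroup, by the following argument of Freiman. For $a,b\in C_1$, the sets $C_1-a$ and $C_1-b$ lie in $C_2$, so they share more than $|C_1|/2$ elements. Hence $|C_1\cap(C_1+z)|>|C_1|/2$ for every $z\in C_2$. For $z,z'\in C_2$, the sets $C_1+z$ and $C_1+z'$ therefore meet, which gives $z-z'\in C_2$.

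Consequently $C_3=C_2^\perp$, and $C$ lies in the subgroup $C'=C_2\cap C_2^\perp$. We have $C'\subseteq C'^\perp$ and $|C'||C'^\perp|=|V|^2$. If the inclusion is strict, then $|C|\le|V|/\sqrt2$. Otherwise $|C'|=|V|$. As $u$ is not isotropic, some $u_{i_0}$ lies outside $C'=C'^\perp$, and necessarily $i_0\in I$. The character $B(u_{i_0},\cdot)$ is nontrivial on $C'$, so Cauchy–Schwarz gives
$$\sum_{y\in C}|\cos\pi B(u_{i_0},y)|\le|V|/\sqrt2 .$$

There are $e^{o(n)}$ choices for the list, the set $I$ and the entries $(u_i)_{i\in I}$. Fix them. In every case above, the sum of $\omega(u)$ over the remaining entries is at most $(0.91|V|)^{n-|I|}$; in the last case we keep only the factors of $\omega$ that involve $i_0$. This proves (5). □

### B.2. Consequences of Theorem 2.7

Polarizing (3) gives $Z(xu,v)=Z(u,xv)$. We need three values of $N(V)$.

- If $V$ is a quotient ring of $\mathbb Z[x]$, then $Z(u,v)=\ell(uv)$ for an additive map $\ell$ with $2\ell=0$. Thus $N(V)=1$ when $|V|$ is odd.
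- If $V=\mathbb F_2[x]/(f)$, then in addition $\ell(x^{2i+1})=0$ for all $i$. Thus $N(V)\le2|V|^{1/2}$.
- If $V=\mathbb F_q^2$, with $q$ odd and $x$ acting as a scalar that generates the field, then $Z$ is an additive character composed with the determinant. Thus $N(V)=q$.

If $f\in\mathbb F_p[x]$ divides the minimal polynomial of $\mathbf A$ modulo $p$, then $V=\mathbb F_p[x]/(f)$ is a quotient of $\mathbb Z^n$, and $\operatorname{Sur}(V)\ge|V^\times|$. For $|V|\le e^{L^{50}}$, Markov's inequality gives
$$\mathbb P(f\text{ divides the minimal polynomial of }\mathbf A\bmod p)\le\frac{N(V)+o(1)}{|V^\times|}.\tag{6}$$

**Lemma B.1.** *Fix an integer $k$. Almost every graph has the following properties.*

*(T1) It is connected and has more than $n^2/8$ edges.*

*(T2) $\chi_G$ has no irreducible factor over $\mathbb Q$ of degree at most $k$.*

*(T3) Every interval of length $2n^{2/5}$ contains at most $n^{0.95}$ eigenvalues.*

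*(T4) For every prime $p\le e^{L^{15}}$, every irreducible factor of $\chi_G\bmod p$ of degree at most $D$ has multiplicity less than $\sqrt n$.*

*Proof.* Property (T1) is standard.

For (T2), the eigenvalues lie in $[-n,n]$, so there are $n^{O(k^2)}$ candidate factors. Take a prime $p$ between $e^{L^2}$ and $2e^{L^2}$. Applying (6) to one irreducible factor of a candidate modulo $p$ shows that the candidate divides $\chi_G$ with probability at most $2/(p-1)$.

For (T3), the matrix $2\mathbf A$ differs from a matrix $\mathbf W$ as in (Q2) by a matrix of rank one and a diagonal matrix of norm at most $2$. By (Q2), interlacing and Weyl's inequality, each such interval contains $O(n^{9/10})$ eigenvalues.

For (T4), there are at most $e^{L^{19}}$ pairs $(p,f)$ with $f$ monic and irreducible of degree at most $D$. Put $j=\lceil L^{20}\rceil$ and $t=\lceil n^{1/3}\rceil$, and fix a root $\alpha$ of $f$. If $f$ has multiplicity at least $\sqrt n$, then either $f^j$ divides the minimal polynomial, or $\mathbf M=\mathbf A-\alpha\mathbf I$ has corank at least $t$ over $\overline{\mathbb F}_p$. By (6), the first event has probability at most $6\cdot2^{-j/2}$.

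In the second event, the rows in some set $S$ of size $t$ are combinations of the other rows. By symmetry of $\mathbf M$, we then have $\mathbf M_{S,S}=\mathbf C\mathbf M_{S^c,S}$ for every solution $\mathbf C$ of $\mathbf M_{S,S^c}=\mathbf C\mathbf M_{S^c,S^c}$. The edges inside $S$ are thus determined by the other edges. This event has probability at most $\binom nt2^{-\binom t2}$. A union bound finishes the proof. □

### B.3. Proof for Theorem 2.4

*Proof.* Let $\kappa$ be the number of Galois orbits on ordered 6-tuples of distinct elements of $\Lambda_G$. To each orbit, associate the field generated by one of its tuples. The degrees of these fields sum to at most $n^6$. Each has root discriminant at most $(2n)^{6n}$, because root discriminants are submultiplicative under composita and that of $\mathbb Q(\mu)$ is at most $(2n)^n$.

Let $R_p$ be the number of ordered 6-tuples of distinct roots of $\chi_G$ in $\mathbb F_p$. At most $n^3$ primes divide the discriminant of the squarefree part of $\chi_G$. For every other prime, $R_p$ counts the tuples fixed by a Frobenius element. This equals the total number of prime ideals of norm $p$ in the associated fields.

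Take $T=n^{20}$. The excluded primes and the prime ideals of higher degree contribute $O(n^6\sqrt T)$. So (Q5) gives, for every graph,
$$\sum_{T<p\le2T}R_p=\kappa\,\big(\operatorname{Li}(2T)-\operatorname{Li}(T)\big)+O(n^8\sqrt T).$$
By (6), $\mathbb ER_p\le(1+o(1))p^6/(p-1)^6$. Taking expectations yields $\mathbb E\kappa\le1+o(1)$. Property (T2) shows that $\kappa\ge1$ with probability $1-o(1)$. Hence $\kappa=1$ with probability $1-o(1)$.

In that event the Galois group is 6-transitive on $\Lambda_G$, so $\chi_G$ is a power of an irreducible polynomial. The largest eigenvalue of a connected graph is simple, so $\chi_G$ is irreducible. Now (Q6) applies. □

### B.4. Proof for Theorem 2.6

We prove four lemmas, none of which uses GRH. For $\nu\in K=\mathbb Q(\mu)$, write $(\mu_i,\nu_i)$, $1\le i\le n$, for the images of $(\mu,\nu)$ under the embeddings of $K$. Let $r(\mu,\nu)$ be the least total degree of a nonzero $P\in\mathbb Q[x,y]$ with $P(\mu,\nu)=0$.

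All our fields are totally real, so the form $\operatorname{Tr}(\alpha\beta)$ is positive definite. In particular, the linear relations among a set of monomials $\mu^i\nu^j$ are exactly the kernel of their Gram matrix for this form.

The first lemma describes a field by traces of monomials, an idea from Ellenberg & Venkatesh (2006) and Couveignes (2020). It also uses Castelnuovo's classical interpolation argument.

**Lemma B.2.** *Let $\mathcal S$ be the set of characteristic polynomials of Galois-generic graphs on $n$ nodes for which some $\nu\in\mathcal O_K$ satisfies $\operatorname{Tr}\nu^2\le n^2$ and $r(\mu,\nu)>D$. Then $\log|\mathcal S|=O(n^2/L^2)$.*

*Proof.* Put $r=r(\mu,\nu)$ and $h=r(r+1)/2$. The $h$ monomials of degree less than $r$ are independent in $K$. So $h\le n$, and their evaluation matrix at the $n$ points $(\mu_i,\nu_i)$ has a nonzero $h\times h$ minor. The Galois group is transitive on sets of $h$ points, so all these minors are nonzero.

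Fix one point and split the others into groups of size at most $h-1$. For each group, there is a real polynomial of degree less than $r$ that vanishes on the group but not at the fixed point. The product of these polynomials has degree at most
$$k=(r-1)\Big\lceil\frac{n-1}{h-1}\Big\rceil\le\frac{2n}r+r\le\frac{4n}r.$$
Hence the monomials of degree at most $k$ span $K$. The traces of the monomials of degree at most $2k+1$ determine the two forms $\operatorname{Tr}(\alpha\beta)$ and $\operatorname{Tr}(\mu\alpha\beta)$ on this spanning set. They therefore determine the operator of multiplication by $\mu$, and so $\chi_G$.

Only $O(n)$ traces need to be recorded. First record $r$ and the traces of degree at most $2r$. These determine the relations of degree $r$, from which we select one, $P$, by a fixed rule. Then record the traces of the monomials of degree at most $2k+1$ that are not divisible by the leading monomial of $P$ in graded lexicographic order. There are at most $r$ of these in each degree. Division by $P$ recovers the remaining traces.

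Since $|\mu_i|,|\nu_i|\le n$, each recorded integer has absolute value at most $n^{O(n/r)}$. The description has $O(n^2L/D)$ bits. □

**Lemma B.3.** *Let $\mathcal S_n$ be a set of monic irreducible integer polynomials of degree $n$, with $\log|\mathcal S_n|=o(n^2/\log n)$. Then $\mathbb P(\chi_G\in\mathcal S_n)\to0$.*

*Proof.* For convenience, let $G$ have $n+1$ nodes and write $\mathcal S=\mathcal S_{n+1}$. Suppose that the probability is at least $3\delta$ for infinitely many $n$, where $\delta=2^{-j}$ and $j\ge5$ is a fixed integer. Put $k=2j$.

Form $G$ from a graph $G_0$ on $n$ nodes by adding a node with neighborhood vector $a\in\{0,1\}^n$. Let $\mathbf A$ and $\chi_0$ belong to $G_0$. The characteristic polynomial of $G$ is
$$\chi_a(x)=x\chi_0(x)-a^\top\operatorname{adj}(x\mathbf I-\mathbf A)\,a.$$
Let $\mathcal A=\{a:\chi_a\in\mathcal S\}$. By averaging, (Q1) and (T2), at least a $\delta$ fraction of the graphs $G_0$ have all three of the following properties:

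- $|\mathcal A|\ge\delta2^n$;
- $G_0$ is determined by its generalized spectrum;
- $\chi_0$ has no irreducible factor of degree at most $k$.

We will describe each such $G_0$ with $o(n^2)$ bits, which is impossible.

A repeated root of $\chi_0$ would be a root of every $\chi_a$, by interlacing. For $a\in\mathcal A$, the roots of $\chi_a$ have degree $n+1$, so this cannot happen. Let $z_1,\dots,z_n$ be orthonormal eigenvectors for the distinct eigenvalues $\mu_1,\dots,\mu_n$ of $\mathbf A$. Then
$$\chi_a(\mu_i)=-\chi_0'(\mu_i)\langle z_i,a\rangle^2.\tag{7}$$

*Step 1: describing $\chi_0$.* If $\chi_a=\chi_{a'}$, then (7) gives $\mathbf\Pi_{\mu_i}a'=\pm\mathbf\Pi_{\mu_i}a$ for each $i$. By Galois conjugation, the sign can be taken constant on the roots of each irreducible factor of $\chi_0$. So each fiber of $a\mapsto\chi_a$ has at most $2^{n/10}$ elements.

Choose at least $\delta2^{0.9n}$ elements of $\mathcal A$ with distinct polynomials. They form more than $3^n$ pairs. Hence four distinct ones satisfy $a_1+a_2=a_3+a_4$. The product
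$$\Psi(y_1,y_2,y_3,y_4)=\prod_{\pm,\pm,\pm}\big(\sqrt{y_1}\pm\sqrt{y_2}\pm\sqrt{y_3}\pm\sqrt{y_4}\big)$$
is a homogeneous polynomial of degree four. By (7), $\Psi(\chi_{a_1},\dots,\chi_{a_4})$ vanishes at every $\mu_i$, so it is divisible by $\chi_0$.

This polynomial is not zero. The $\chi_{a_l}$ are squarefree and pairwise coprime. Analytic continuation around a root of $\chi_{a_1}$ changes the sign of $\sqrt{\chi_{a_1}}$ alone, so none of the eight factors vanishes identically. Its degree is at most $4(n+1)$. Thus $\chi_0$ is determined by four members of $\mathcal S$ and $O(n)$ further bits.

*Step 2: describing the weights.* Put $b=4n^{k+1}$, and let $m$ be least with $2^m\ge2bn^{k+1}$. Then $2^m\le b^2$ and $m=O(\log n)$. The set
$$\mathcal B=\Big\{\sum_{l<m}2^la_l:\ a_l\in\mathcal A\Big\}\subseteq\{0,\dots,2^m-1\}^n$$
has at least $\delta^m2^{mn}\ge b^{-k}2^{mn}$ elements.

Translate $\mathcal B$ by $\sum_{l=0}^kc_l\mathbf A^l\mathbf 1$ for each $c\in\{0,\dots,b-1\}^{k+1}$. The entries of these vectors lie in $[0,2^m/n]$. So all $b^{k+1}$ translates lie in a box with at most $e\,2^{mn}$ integer points. Since $b>e$, two of them meet. We obtain
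$$h(\mathbf A)\mathbf 1=\sum_{l<m}2^l(a_l-a_l'),\qquad a_l,a_l'\in\mathcal A,$$
for a nonzero integer polynomial $h$ of degree at most $k$ and height less than $b$.

Record $h$, the $2m$ polynomials $\chi_{a_l}$ and $\chi_{a_l'}$, and the $2mn$ signs of the inner products of $a_l$ and $a_l'$ with the $z_i$. By (7), these data and $\chi_0$ determine $h(\mu_i)\langle z_i,\mathbf 1\rangle$ for every $i$. Since $h(\mu_i)\ne0$, they determine the weights $\langle z_i,\mathbf 1\rangle^2$.

By (2), we now know the generalized spectrum of $G_0$, and hence its isomorphism class. Including a labeling, we have used $(2m+4)\log_2|\mathcal S|+O(n\log n)=o(n^2)$ bits. □

Let $\mathcal P$ be the set of primitive polynomials in $\mathbb Z[x,y]$ that are irreducible over $\mathbb Q$ and have degree at most $D$ and height at most $e^{L^{11}}$. Then $|\mathcal P|\le e^{L^{18}}$.

**Lemma B.4.** *Let $P\in\mathcal P$ be absolutely irreducible, with $\deg_yP\ge2$. The probability that $\chi_G$ is irreducible and $P(\mu,y)$ has a root in $\mathcal O_K$ is at most $e^{-L^{19}}$.*

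*Proof.* Put $T=e^{L^{20}}$. Let $p$ range over the $m$ primes in $(T,2T]$, so that $m\ge\sqrt T$. By (Q3), $P$ is absolutely irreducible modulo each of them.

*Step 1: forbidden residues.* Choose an integer $x_0\in[0,2D^2]$ at which the resultant $\operatorname{Res}_y(P,\partial_yP)$ is nonzero. Its absolute value there is less than $T$. So $P(x_0,y)$ keeps its degree and has distinct roots modulo $p$. Two of these roots, $y_0$ and $y_1$, generate a field $\mathbb F_q$ of degree at most $D^2$ over $\mathbb F_p$.

For $\xi\in\mathbb F_q$, let $t(\xi)\le D$ be the number of roots of $P(\xi,y)$ in $\mathbb F_q$. By (Q4), $\sum_\xi t(\xi)=q+o(q/D)$.

We now use the standard fiber product argument. The point $(x_0,y_0,y_1)$ is a smooth point of the variety $P(x,y)=P(x,y')=0$. The unique geometric component through it is a curve defined over $\mathbb F_q$, of degree at most $D^2$. This curve meets the plane $y=y'$ in at most $D^2$ points. By (Q4), $\sum_\xi t(\xi)(t(\xi)-1)\ge q/2$. Therefore
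$$\#\{\xi:t(\xi)=0\}=q-\sum_\xi t(\xi)+\sum_\xi\max(t(\xi)-1,0)\ge\frac q{3D}.$$
From these elements, discard those in proper subfields, of which there are at most $2\sqrt q$. Keep one element from each remaining Frobenius orbit. This gives a set $X_p$ with $|X_p|\ge q/(4D^3)$.

*Step 2: a random graph has many eigenvalues in these sets.* Define
$$N_\xi=\#\{v\in\mathbb F_q^n\setminus\{0\}:\mathbf Av=\xi v\},\qquad Y_p=\frac1q\sum_{\xi\in X_p}N_\xi.$$
Let $V_\xi$ be $\mathbb F_q$ with $x$ acting as $\xi$. This module is simple, and $N_\xi=\operatorname{Sur}(V_\xi)$.

For distinct pairs $(p,\xi)$ and $(p',\xi')$, the two modules are not isomorphic. Their product is a quotient ring of $\mathbb Z[x]$, and $N_\xi N_{\xi'}=\operatorname{Sur}(V_\xi\times V_{\xi'})$. Also $N_\xi^2=(q-1)N_\xi+\operatorname{Sur}(V_\xi^2)$. Theorem 2.7 and the values of $N(V)$ in Appendix B.2 give
$$\mathbb EY_p\ge\frac1{5D^3},\qquad\mathbb EY_p^2\le4,\qquad\operatorname{Cov}(Y_p,Y_{p'})=O(e^{-cn})\quad(p\ne p').$$
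By the inequalities of Chebyshev and Markov, with probability $1-O(D^6n^3/m)$ we have both
$$\sum_pY_p\ge\frac m{10D^3}\qquad\text{and}\qquad\sum_pY_p^2<\frac{m^2}{100D^6n^3}.$$
Cauchy–Schwarz then shows that $Y_p>0$ for more than $n^3$ primes.

*Step 3: the event in the lemma prevents this.* Suppose that $\chi_G$ is irreducible and $P(\mu,\nu)=0$ with $\nu\in\mathcal O_K$. If $\xi\in\mathbb F_q$ is a simple root of $\chi_G\bmod p$, Hensel's lemma gives a ring homomorphism $\mathcal O_K\to\mathbb F_q$ with $\mu\mapsto\xi$. The image of $\nu$ is a root of $P(\xi,y)$, so $\xi\notin X_p$.

Thus $Y_p>0$ only if $p$ divides the discriminant of $\chi_G$. This discriminant is nonzero and at most $(2n)^{n^2}$, so it has at most $n^3$ prime factors. By Step 2, the event has probability $O(D^6n^3/m)\le e^{-L^{19}}$. □

**Lemma B.5.** *Let $G$ satisfy (T3) and (T4), with $\chi_G$ irreducible. Let $\nu\in\mathcal O_K$ satisfy $\operatorname{Tr}\nu^2\le n^2$ and $P(\mu,\nu)=0$, where $P\in\mathcal P$ and $\deg_yP=1$. Then $\nu\in\mathbb Z+\mathbb Z\mu$.*

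*Proof.* Write $P=b(x)y-a(x)$. The polynomials $a$ and $b$ are coprime over $\mathbb Q$, and they do not both vanish modulo any prime.

There is an identity $ua+vb=\rho$, where $\rho$ is a nonzero integer and $u,v\in\mathbb Z[x]$ have degree at most $D$. If $a$ or $b$ is a nonzero constant, take $\rho$ to be that constant. Otherwise take the resultant. In either case $|\rho|$ and the heights of $u$ and $v$ can be taken at most $e^{L^{15}}$. Substituting $\mu$ gives
$$\rho=b(\mu)\big(u(\mu)\nu+v(\mu)\big).$$
Hence $b(\mu)$ divides $\rho$ in $\mathcal O_K$, and $|b(\mu_i)|\ge e^{-L^{16}}$ for every $i$.

For a prime $p$, extend the valuation $\operatorname{ord}_p$ to $\overline{\mathbb Q}$. Then $0\le\operatorname{ord}_pb(\mu_i)\le\operatorname{ord}_p\rho$. If the middle term is positive, then $p$ divides $\rho$, and the reduction of $\mu_i$ is a root of both $a$ and $b$ modulo $p$. By (T4), this happens for at most $D\sqrt n$ indices. The integer $\prod_ib(\mu_i)$ therefore satisfies
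$$\prod_i|b(\mu_i)|\le|\rho|^{D\sqrt n}=e^{o(n)}.\tag{8}$$

On the other hand, let $h$ be an integer polynomial of degree $k$, with $1\le k\le D$. Factoring $h$ over $\mathbb C$ and using (T3) gives
$$|h(\mu_i)|\ge n^{2k/5}\quad\text{for all but }Dn^{0.95}\text{ indices }i.\tag{9}$$
If $b$ were nonconstant, the product in (8) would be at least $n^{n/5}\exp(-Dn^{0.95}L^{16})$, a contradiction. So $b$ is constant, and (8) forces $b=\pm1$.

Now $\nu=\pm a(\mu)$. If $\deg a\ge2$, then (9) gives $\operatorname{Tr}\nu^2\ge n^{13/5}/2>n^2$. Hence $\deg a\le1$. □

*Proof of Theorem 2.6.* Discard three families of graphs:

- those that fail (T1), (T3) or (T4);
- those whose characteristic polynomial lies in the set $\mathcal S$ of Lemma B.2;
- those for which the event in Lemma B.4 occurs for some admissible $P$.

By Lemmas B.1–B.4 and the bound on $|\mathcal P|$, we have discarded an $o(1)$ fraction. Let $G$ be a remaining graph that is Galois-generic.

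(a) Since $\chi_G\notin\mathcal S$, we have $r(\mu,\nu)\le D$. The Gram matrix of the monomials of degree at most $r(\mu,\nu)$ has order at most $D^2$, and its entries are integers bounded by $n^{2D+1}$. Cramer's rule gives a primitive relation $P$ of least degree and of height at most $e^{L^{11}}$. By minimality $P$ is irreducible over $\mathbb Q$, so $P\in\mathcal P$. Also $\deg_yP\ge1$, because $\mu$ has degree $n>D$.

We claim that $P$ is absolutely irreducible. Otherwise its curve has between $2$ and $D$ geometric components, which are permuted transitively by Galois conjugation. By Bézout's theorem, at most $D^2<n$ points lie on more than one component. The $n$ points $(\mu_i,\nu_i)$ are conjugate, so none of them does. The components then give a nontrivial invariant partition of these points. This contradicts 2-transitivity.

The case $\deg_yP\ge2$ was discarded. Hence $\deg_yP=1$, and Lemma B.5 proves (a).

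(b) Let $\nu\in K\setminus\mathbb Q$ be an eigenvalue of a graph $H$ on at most $n$ nodes. By 2-transitivity, no field lies strictly between $\mathbb Q$ and $K$. So $\nu$ has degree $n$, and its minimal polynomial is $\chi_H$. In particular, $\operatorname{Tr}\nu=0$ and $\operatorname{Tr}\nu^2\le n^2$.

Part (a) and $\operatorname{Tr}\mu=0$ give $\nu=u\mu$ for a nonzero integer $u$. By (T1), $\operatorname{Tr}\mu^2>n^2/4$, so $u=\pm1$. If $u=-1$, the Perron–Frobenius theorem for $G$ and for $H$ gives $\min\Lambda_G=-\max\Lambda_G$. Every automorphism fixing the largest eigenvalue would then fix the smallest, contrary to 2-transitivity. Thus $\nu=\mu$ and $\chi_H=\chi_G$. □

### B.5. Proof for Theorem 2.3

*Proof.* Isomorphic graphs clearly have distance zero. For the converse, let $G$ be Galois-generic and satisfy the conclusions of Theorem 2.6 and (Q1). These conditions do not involve $d$. Put $\Omega=\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$.

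*Step 1: the conjugates of the embedded value.* For any graph $H$, with adjacency matrix $\mathbf A_H$, we have
$$\mathbf\Pi_\mu=\prod_{\mu'\in\Lambda_H\setminus\{\mu\}}\frac{\mathbf A_H-\mu'\mathbf I}{\mu-\mu'}.\tag{10}$$
Hence $\tau(\theta_H(\mu))=\theta_H(\tau\mu)$ for all $\tau\in\Omega$. Moreover, $\sum_\mu\theta_H(\mu)=\mathbf 1^\top(\mathbf A_H+\mathbf I)\mathbf 1$ is a positive integer.

Let $M_H$ be the space of functions $\Lambda_H\to\mathbb Q$ modulo constants. We obtain an $\Omega$-equivariant linear map
$$T_H:M_H\to\overline{\mathbb Q}/\mathbb Q,\qquad T_H(f)=\sum_\mu f(\mu)\theta_H(\mu).$$
It sends $\sigma_H$ to the class of $s_d(H)$.

The representation $M_G$ has dimension $n-1$ and is absolutely irreducible, by 2-transitivity. Since $G$ has an edge, its least eigenvalue is at most $-1$. At that eigenvalue, both $\theta_G$ and $\sigma_G$ are nonpositive.

If $T_G$ were zero, the numbers $\theta_G(\mu)$ would be rational and conjugate, hence all equal. This is impossible, because one is nonpositive and their sum is positive. So $T_G$ is injective. Also $\sigma_G$ is nonconstant, because it equals $1$ at the largest eigenvalue. Therefore the conjugates of $s_d(G)$ span $U=T_G(M_G)$, a space of dimension $n-1$.

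*Step 2: the field and the spectrum.* Let $H$ have $n'\le n$ nodes and satisfy $\mathrm{MMFD}_d(G,H)=0$. Then $s_d(H)=(n'/n)^2s_d(G)$, so $T_H(M_H)\supseteq U$. Since $\dim M_H\le n'-1$, we must have $n'=|\Lambda_H|=n$, and $T_H$ is an isomorphism onto $U$.

The permutation representations of $\Omega$ on $\Lambda_G$ and $\Lambda_H$ are thus both isomorphic to $\mathbb Q\oplus U$. It follows that $\Omega$ acts transitively on $\Lambda_H$, through the Galois group of $\chi_G$. By (Q6), the stabilizer of an eigenvalue $\nu$ of $H$ is the stabilizer of some eigenvalue $\mu$ of $G$. So $\mathbb Q(\nu)=\mathbb Q(\mu)$, and Theorem 2.6(b) gives $\chi_H=\chi_G$.

*Step 3: the weights.* Now $M_H=M_G$ and $\sigma_H=\sigma_G$. By Schur's lemma, $T_H=tT_G$ for some $t\in\mathbb Q$. Both maps send $\sigma_G$ to the same nonzero class, so $t=1$.

Every difference $\theta_H(\mu)-\theta_G(\mu)$ is therefore rational. These differences are conjugate, hence equal. Their sum is zero, because cospectral graphs have equally many nodes and edges. Thus $\theta_H=\theta_G$. Since $-1\notin\Lambda_G$, we get $w_H=w_G$.

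By (2), the two graphs have the same generalized spectrum. Finally, (Q1) gives $H\cong G$. □

### B.6. Proof for Corollary 2.5

*Proof.* Let $\mathcal G$ be the class of Galois-generic graphs that satisfy the conclusion of Theorem 2.3. By Theorem 2.4, it contains almost every graph.

Suppose that $\mathrm{MFD}_d(G,H)=0$. The orthogonal group is compact and the Gaussian kernel is characteristic. So the columns of $\mathbf\Phi_G$ and of $\mathbf R\mathbf\Phi_H$ have the same empirical distribution for some orthogonal $\mathbf R$. Their means have norms $g_d(G)$ and $g_d(H)$, which gives $\mathrm{MMFD}_d(G,H)=0$.

Symmetry and the triangle inequality for $\mathrm{MMFD}_d$ follow from Definition 2.1. If two graphs in $\mathcal G$ are at distance zero, apply Theorem 2.3 to the one with at least as many nodes as the other. □

### B.7. Proof for Proposition 2.8

*Proof.* By the Perron–Frobenius theorem, $s_1(G)=\theta_G(\mu)$, where $\mu$ is the largest eigenvalue. By (10), $g_1(G)^2=\alpha/\beta$ for algebraic integers $\alpha,\beta\in\mathbb Q(\mu)$ whose conjugates have absolute value at most $e^{O(n\log n)}$. Write $g_1(H)^2=\alpha'/\beta'$ in the same way.

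If the two values differ, then $\alpha\beta'-\alpha'\beta$ is a nonzero algebraic integer of degree at most $n^2$. Its norm has absolute value at least one, so its own absolute value is at least $e^{-O(n^3\log n)}$. Dividing by $|\beta\beta'|$ and by $g_1(G)+g_1(H)\le2$ proves the bound. □
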